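# On the Optimal Time for Deriving Position Specific Score Matrices under Exponential Time Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to find a position-specific score matrix (PSSM) of length $L$ that separates positive from negative sequences. Let $\sigma$ be the alphabet size, $n$ the total length of the sequences, and $m$ the number of positive sequences. The problem is known to be NP-hard and solvable in time $n^{O(\sigma L)}$. We solve it in time $\min(m+1,\sigma^L)^{(\sigma-1)L}\,\mathrm{poly}(n)$, and we prove the following lower bounds for algorithms that take $L$ as input. For every fixed $\sigma\ge2$ and $\varepsilon>0$, the Strong Exponential Time Hypothesis (SETH) excludes time $n^{(1-\varepsilon)(\sigma-1)L}$, and the Exponential Time Hypothesis (ETH) excludes time $2^{o(L^2)}\,\mathrm{poly}(n)$. If $\sigma$ is large enough in terms of $\varepsilon$, SETH also excludes time $\sigma^{(1-\varepsilon)(\sigma-1)L^2}\,\mathrm{poly}(n)$. Over unbounded alphabets, the problem is NP-hard already for $L=2$.

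## 1 Introduction

A *position-specific score matrix* (PSSM) is a standard description of a motif in DNA or protein sequences [6]. It gives a score to each letter at each of $L$ positions, and it recognizes a sequence if some substring of length $L$ reaches a threshold. Akutsu, Bannai, Miyano and Ott [2] considered the basic learning problem for this model: *find a PSSM that recognizes all the given positive sequences and none of the given negative ones.* They proved NP-hardness over the binary alphabet, and they gave a polynomial time algorithm for matrices of bounded size. The abstract of the journal version [3] reports the same two results.

These results leave a wide gap. For alphabet size $\sigma$ and total sequence length $n$, the algorithm examines up to about $n^{\sigma L}$ cells of a hyperplane arrangement. Its authors found this too slow even for DNA and asked for faster and for approximate algorithms. Their reduction, on the other hand, uses four positions per Boolean variable, so under ETH it excludes only time $2^{o(L)}\,\mathrm{poly}(n)$.

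We close this gap for every fixed alphabet, under hypotheses stronger than $\mathrm P\neq\mathrm{NP}$. Under SETH, the best exponent of $n$ is $(\sigma-1)L$, up to a factor arbitrarily close to 1 as $L$ grows. For DNA it is $3L$. Under ETH, an algorithm that is polynomial in $n$ needs an exponent quadratic in $L$, and a quadratic exponent suffices. Under SETH we also determine the coefficient of $L^2$, up to a factor that tends to 1 as $\sigma$ grows.

Although the exponent cannot be reduced, its base can. We replace $n$ by one plus the number of positive sequences, so that the lengths of the sequences and the negative data affect only a polynomial factor. As a consequence, over a fixed alphabet, a solvable instance takes randomized time $2^{O(L\log L)}\,\mathrm{poly}(n)$ if a fixed fraction of the positive sequences may be missed. We also consider unbounded alphabets, where we prove NP-hardness for $L=2$.

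The problem is a case of multiple-instance learning of halfspaces, for which finding a consistent hypothesis is NP-complete [5]. The closest lower bounds on exponents that we know in the literature are those of Munteanu, Omlor and Phillips [13]. They show that minimizing the errors of a halfspace on $n$ points of $\mathbb R^d$ takes roughly $n^{d/2}$ time under the $k$-SUM conjecture, and roughly $n^d$ time under the affine degeneracy conjecture. Their instances have large coordinates and count errors. Here the data are letters of a fixed alphabet, and no error is allowed.

## 2 Deriving a PSSM over a Fixed Alphabet

Let $\Sigma=\{0,\ldots,\sigma-1\}$ with $\sigma\ge2$. Let $POS=\{P^1,\ldots,P^m\}$ and $NEG$ be sets of strings over $\Sigma$, each of length at least $L$, with total length $n$. A *window* is a substring of length $L$. We put
$$d=(\sigma-1)L .$$
Logarithms are to base 2. The degree of $\mathrm{poly}(n)$ never depends on $L$.

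**Definition 1** (PSSM)
A PSSM $f$ of length $L$ consists of real scores $f_j(a)$ for $1\le j\le L$ and $a\in\Sigma$. A string $W$ of length $L$ has score $f(W)=\sum_j f_j(W[j])$. Given a threshold $\Theta$, it is *accepted* if $f(W)\ge\Theta$, and *rejected* otherwise.

**Problem 1** (Derivation of a PSSM [2])
Given $\Sigma$, $POS$, $NEG$ and $L$, find $f$ and $\Theta$ such that each string of $POS$ has an accepted window and no string of $NEG$ has one, or report that there is no solution.

We use two hypotheses on deterministic algorithms for formulas with $N$ variables [9, 10].

- **ETH:** for some $\lambda>0$, 3SAT cannot be solved in time $O(2^{\lambda N})$.
- **SETH:** for every $\varepsilon>0$ there is $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\varepsilon)N})$.

**Theorem 1.** Assume SETH, and let $0<\varepsilon<1$.

(a) For every fixed $\sigma\ge2$ there is $\delta>0$ such that Problem 1 cannot be solved in time $2^{\delta L^2}n^{(1-\varepsilon)d}\,\mathrm{poly}(n)$.

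(b) There is $C=O(1/\varepsilon)$ such that, for every fixed $\sigma\ge2$, Problem 1 cannot be solved in time $n^{(1-\varepsilon)d}\,\mathrm{poly}(n)$ even on instances with $n\le L^C$.

(c) There is $\sigma_0=\sigma_0(\varepsilon)$ such that, for every fixed $\sigma\ge\sigma_0$, Problem 1 cannot be solved in time $\sigma^{(1-\varepsilon)dL}\,\mathrm{poly}(n)$.

**Theorem 2.** Assume ETH. For every fixed $\sigma\ge2$ there is $\delta>0$ such that Problem 1 cannot be solved in time $2^{\delta L^2}n^{\delta L}\,\mathrm{poly}(n)$.

Both theorems hold for deciding whether a solution exists, and for instances in which every example has length $L$ or $2L$.

The reduction stores about $\log n$ truth values in almost every one of the $d$ free scores. It has three steps. Lemma 1 packs a truth assignment into integers so that each clause can be tested on a single sum. Lemma 2 expresses linear inequalities by examples, with a bounded error. Lemma 3 uses a small share of the scores as a ruler against which the sums are measured.

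**Definition 2** (Sum system)
A *sum system* with parameters $(k,G,p,b)$ has $G$ classes of $p$ integer variables each, and a list of constraints
$$\sum_{y\in I}y\in A .$$
Here $I$ is a nonempty set of at most $k$ variables from distinct classes, and $A$ is a nonempty, explicitly listed subset of $\{0,\ldots,2^b-1\}$. Every variable $y$ has a constraint with $I=\{y\}$.

Grouping the variables of a sparse formula into integers is a standard step; see for example [1]. However, listing the forbidden values of $k$ integers could take $2^{kb}$ entries, which would lose a factor $k$ in Theorem 1(a). We avoid this by leaving a small fraction of the digits zero. The pattern of zeros is borrowed from the coded caching scheme of Maddah-Ali and Niesen [12].

**Lemma 1.** For every $k\ge3$ and $0<\eta<1$ there is $G\ge\max(5,k/\eta)$ with the following property. Let $F$ be a $k$-CNF formula with $N$ variables, where $N$ is large enough. Let $b$ be an integer with $\log N\le b\le N^{2/3}$, and put
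$$p=\left\lfloor \frac{(1+\eta)N}{Gb}\right\rfloor .$$
In time $2^{\eta N+o(N)}$ one can construct at most $2^{\eta N}$ sum systems with parameters $(k,G,p,b)$ and $O(N)$ constraints each, such that $F$ is satisfiable if and only if one of them has a solution.

(Proof) Let $\tau\le\eta/10$ be the reciprocal of a positive integer. The sparsification lemma [10] gives a constant $c=c(k,\tau)\ge1$ such that, in time $2^{\tau N}\mathrm{poly}(N)$, we can write $F$ as a disjunction of at most $2^{\tau N}$ $k$-CNF formulas on the same variables, each with at most $cN$ clauses. We treat each of these formulas separately.

Call a variable *light* if it occurs in at most $kc/\tau$ clauses. At least $(1-\tau)N$ variables are light. Two distinct light variables are *neighbors* if they share a clause, so each has at most $\Delta=\lceil k^2c/\tau\rceil$ neighbors. Put $G=\Delta/\tau$ and $B=\binom G\Delta$. A *slot* is a pair $(g,Z)$, where $Z$ is a $\Delta$-subset of $\{1,\ldots,G\}$ and $g\in\{1,\ldots,G\}\setminus Z$. There are $T=(1-\tau)GB$ slots.

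First we place most variables in slots. Each light variable $x$ independently chooses a uniformly random ordering of $\{1,\ldots,G\}$. Let $g(x)$ be its first element, and let $R(x)$ be the set of values $g(x')$ over the neighbors $x'$ of $x$. If $g(x)\notin R(x)$, extend $R(x)$ to a $\Delta$-set $Z(x)$ by the earliest elements of the ordering outside $R(x)\cup\{g(x)\}$, and place $x$ in the slot $(g(x),Z(x))$. Whenever distinct placed variables $x,x'$ share a clause,
$$g(x')\in Z(x)\quad\text{and}\quad g(x)\notin Z(x). \tag{1}$$

A light variable is placed with probability at least $1-\Delta/G=1-\tau$. The experiment is symmetric under permutations of $\{1,\ldots,G\}$, and these act transitively on the slots. Hence all slots have the same expected load $\mu$, where
$$(1-\tau)^2N/T\le\mu\le N/T .$$
The outcome for $x$ depends only on the orderings chosen by $x$ and its neighbors. It is therefore correlated with only $O(1)$ other outcomes, and
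$$\Phi=\sum_{\text{slots}}(\text{load}-\mu)^2$$
has expectation $O(N)$.

Expanding $\Phi$ in indicator variables gives polynomially many terms, each depending on $O(1)$ orderings. So we can compute its conditional expectations in polynomial time, and fix the orderings one at a time without increasing the expectation. This gives $\Phi=O(N)$ deterministically. Each slot then holds $\mu\pm O(\sqrt N)$ variables, and at most $3\tau N$ variables are unplaced.

Next we define the integers. Put $w=\lfloor b/B\rfloor-k$. Write numbers in base $2^{w+k}$, and index the lowest $B$ digits by the $\Delta$-subsets $Z$. For a variable of class $g$, the constraint with $I=\{y\}$ requires the following:

- digit $Z$ is zero if $g\in Z$;
- digit $Z$ is less than $2^w$ if $g\notin Z$;
- all higher digits are zero.

Such numbers are less than $2^b$. For a slot $(g,Z)$, the digits $Z$ of the variables of class $g$ provide
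$$pw=(1+\eta-o(1))(1-\tau)N/T$$
bits. Since $(1+\eta)(1-\tau)>1$, this exceeds the load. We can thus give each placed variable $x$ its own bit in digit $Z(x)$ of some integer variable $y(x)$ of class $g(x)$.

For every assignment to the unplaced variables, simplify the formula, and discard the assignment if a clause becomes empty. Consider a remaining clause, with distinct variables $x_1,\ldots,x_j$. By (1), the integers $y(x_1),\ldots,y(x_j)$ belong to distinct classes. Adding them causes no carry, because $k2^w\le2^{w+k}$. Again by (1), digit $Z(x_i)$ is zero in every summand other than $y(x_i)$. So the bit of each $x_i$ appears unchanged in the sum.

We add the constraint $\sum_i y(x_i)\in A$, where $A$ consists of the numbers below $2^b$ whose bits at these places satisfy the clause. The resulting system has a solution exactly when the simplified formula is satisfiable. It has at most $cN+Gp=O(N)$ constraints and is built in time $2^b\mathrm{poly}(N)$. There are at most $2^{4\tau N}\le2^{\eta N}$ systems in all. □

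For the second step, consider real unknowns $z[g,j,a]$, where $1\le g\le G$ is the *class*, $1\le j\le\ell$ is the *column*, and $1\le a<\sigma$.

**Definition 3** (Forms and conditions)
A *form* is a sum with one term for each class. This term is either a possibly empty sum of unknowns from distinct columns of the class, or the negative of a single unknown of the class. Let $\nu(\varphi)$ be the number of negated unknowns in a form $\varphi$. A *condition* is a statement of one of the types
$$z\ge1,\qquad \varphi\le0,\qquad \varphi\ge0,\qquad (\varphi\ge0)\vee(\psi\ge0),$$
where $z$ is an unknown and $\varphi,\psi$ are forms. Its *relaxation* replaces each inequality $\varphi\le0$ by $\varphi<1+\nu(\varphi)$, and each inequality $\varphi\ge0$ by $\varphi>-1-\nu(\varphi)$. A condition $z\ge1$ is unchanged.

**Lemma 2.** Fix $\sigma$ and $G$. From $M\ge1$ conditions one can construct, in time polynomial in $M$ and $\ell$, an instance of Problem 1 with $L=G\ell+O(\sqrt\ell)$ and $n=O(ML^2)$, whose examples have length $L$ or $2L$, such that:

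(i) if the conditions have a solution, so does the instance;

(ii) if the instance has a solution, so do the relaxed conditions.

(Proof) We use $L_0=G(\ell+1)+2$ *working positions*. They are the positions $(g,j)$ for $1\le g\le G$ and $0\le j\le\ell$, together with two *switches*. Put $h=\lceil\sqrt{L_0}\rceil$, and split the working positions into at most $h$ blocks of at most $h$ positions each. A *word* is a string
$$1^{h+1}\,0\,X_1\,0\,X_2\,0\cdots0\,X_{\rm last}\,0,$$
where $X_i$ holds the letters of the $i$-th block. All words have the same length $L=G\ell+O(\sqrt\ell)$.

This is a prefix-synchronized code in the sense of Gilbert [8]. In a concatenation of two words, $1^{h+1}$ occurs only at the start of each word. We call the windows other than the first and the last *inner windows*.

For a form $\varphi$ and $\alpha,\beta\in\{0,1\}$, define the word $W(\varphi;\alpha\beta)$ as follows.

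- The switches hold $\alpha$ and $\beta$.
- For each positive summand $z[g,j,a]$, position $(g,j)$ holds $a$.
- For each summand $-z[g,j,a]$, all positions $(g,j')$ with $0\le j'\le\ell$ and $j'\ne j$ hold $a$.
- The remaining working positions hold $0$.

For $a\ne0$, let $V(g,a;\alpha\beta)$ be the word with switches $\alpha,\beta$, with $a$ at all $\ell+1$ positions of class $g$, and with $0$ at the other working positions. The examples are listed in the following table. The use of negative examples to exclude inner windows follows [2].

| For | Put in $POS$ | Put in $NEG$ |
|---|---|---|
| the switches | | $W(0;00)$, $W(0;10)$, $W(0;01)$ |
| each $g$ and $a\neq0$ | $V(g,a;11)$ | $V(g,a;00)$ |
| $z\ge1$ | $W(z;00)$ | |
| $\varphi\le0$ | | $W(\varphi;00)$ |
| $\varphi\ge0$ | $W(\varphi;11)$ | |
| $(\varphi\ge0)\vee(\psi\ge0)$ | $W(\varphi;11)\cdot W(\psi;11)$ | all its inner windows |

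First we prove (i). Given a solution of the conditions, put $\Theta=1$ and assign scores as follows.

- A letter $a\neq0$ has score $z[g,j,a]$ at $(g,j)$ for $j\ge1$, and score $-\sum_{j=1}^{\ell}z[g,j,a]$ at $(g,0)$.
- The letter 1 has score $1/2$ at each switch.
- At the first $h+1$ positions, each letter other than 1 has score $-H$, where $H$ exceeds the sum of the absolute values of the scores above.
- All other scores are zero.

Then $W(\varphi;\alpha\beta)$ has score $\varphi+(\alpha+\beta)/2$, and $V(g,a;\alpha\beta)$ has score $(\alpha+\beta)/2$. Every inner window has a negative score. So all examples are classified correctly.

Next we prove (ii). Let $(f,\Theta)$ be a solution. By subtracting a constant from the scores at each position and adjusting $\Theta$, we may assume that each letter of $W(0;00)$ has score zero at its position. This word is rejected, so $\Theta>0$, and we scale to $\Theta=1$.

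Let $z[g,j,a]$ be the score of $a$ at $(g,j)$. Let $e_1,e_2$ be the scores of 1 at the switches, and let $\chi(g,a)=f(V(g,a;00))$. The first two rows of the table give
$$e_1<1,\qquad e_2<1,\qquad \chi(g,a)<1,\qquad \chi(g,a)+e_1+e_2\ge1 .$$
Thus $|\chi(g,a)|<1$. A summand $-z[g,j,a]$ contributes $\chi(g,a)-z[g,j,a]$ to the score of its word. Consequently
$$|f(W(\varphi;00))-\varphi|\le\nu(\varphi).$$

If $W(z;00)$ is accepted, then $z\ge1$. If $W(\varphi;00)$ is rejected, then $\varphi<1+\nu(\varphi)$. If $W(\varphi;11)$ is accepted, then $f(W(\varphi;00))\ge1-e_1-e_2>-1$, so $\varphi>-1-\nu(\varphi)$. Finally, a positive example of length $2L$ has no accepted inner window, so one of its two words is accepted. Hence all relaxed conditions hold. □

In the third step, some scores represent powers of a base and fix the others to high precision. A similar idea underlies the classical constructions of $2^{\Omega(L^2)}$ threshold functions; see [14]. Here the examples must also force these powers, despite the errors allowed by Lemma 2.

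**Lemma 3.** Fix $\sigma$, $k$, $G\ge\max(5,k+1)$, and a power of two $q\ge2$. Consider a sum system with parameters $(k,G,p,b)$ and $M$ constraints, where $2^b=q^r$ for a large enough integer $r$. Let $\ell$ satisfy
$$(\sigma-1)\ell\ge p+3qr \tag{2}$$
and at least one of the following:

(A) $\ell\ge2qr$;

(B) $(G-k)\ell\ge r$ and $\sigma-1\ge2qG$.

Then one can construct, in time polynomial in $M$, $2^b$ and $\ell$, an instance of Problem 1 that has a solution if and only if the sum system does. It has $L=G\ell+O(\sqrt\ell)$ and $n=O((M2^b+L)L^2)$, and its examples have length $L$ or $2L$.

(Proof) We construct conditions and apply Lemma 2. Let $t$ be the least integer with
$$2^t>(k+1)(6\cdot2^b+k+1). \tag{3}$$
Since $b\le(q-1)r$ and $t=b+O(1)$, we have $t\le qr$ for large $r$. Put
$$K=\{\pm aq^j\mid 1\le a<q,\ 0\le j<r\},$$
and call $j$ the *exponent* of $\pm aq^j$. Each class $g$ contains the following unknowns:

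- $z_y$ for each variable $y$ of class $g$ in the sum system;
- a *constant* $c_g(\kappa)$ for each $\kappa\in K$;
- $v_g(0),\ldots,v_g(t-1)$.

We also write $v_g(t)$ for $c_g(1)$.

We arrange each class so that constants whose exponents are distinct and differ by less than $\ell$ lie in distinct columns. In case (A), each constant gets its own column. In case (B), the constants of exponent $j$ go to column $1+(j\bmod\ell)$. A column then receives at most $2(q-1)\lceil r/\ell\rceil\le2qG\le\sigma-1$ constants, so they fit. By (2), the other unknowns fit in the remaining places. In both cases $r\le(G-k)\ell$.

For all pairwise distinct classes $g,g_1,\ldots,g_4$ and all $0\le i<t$, impose
$$v_g(0)\ge1,\qquad v_{g_1}(i)+v_{g_2}(i)+v_{g_3}(i)+v_{g_4}(i)-v_g(i+1)\le0 . \tag{4}$$
Every $\kappa>1$ in $K$ is a sum $\kappa'+\kappa''$ of two positive elements of $K$. Indeed, $aq^j=(a-1)q^j+q^j$ for $a\ge2$, and $q^j=(q-1)q^{j-1}+q^{j-1}$ for $j\ge1$. Using these decompositions, impose for all pairwise distinct $g,g_1,g_2$
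$$
\begin{aligned}
c_g(1)-c_{g_1}(1)&=0,\\
c_g(\kappa)-c_{g_1}(\kappa')-c_{g_2}(\kappa'')&=0\qquad(\kappa\in K,\ \kappa>1),\\
c_g(-\kappa)+c_{g_1}(\kappa)&=0\qquad(\kappa\in K,\ \kappa>0).
\end{aligned}\tag{5}
$$
Each equation $\varphi=0$ stands for the two conditions $\varphi\le0$ and $-\varphi\le0$. Both left sides are forms with at most two negated unknowns.

Now take a constraint $\sum_{y\in I}y\in A$, and put $S=\sum_{y\in I}z_y$. Choose distinct classes $g_0,\ldots,g_{G-k-1}$ that contain no variable of $I$. For $0\le s<2^b$ with base-$q$ expansion $s=\sum_ja_jq^j$, put
$$R^{\pm}(s)=\sum_{j:\,a_j\ne0}c_{g_{\lfloor j/\ell\rfloor}}(\pm a_jq^j).$$
By our arrangement, $S+R^-(s)$ and $-S+R^+(s)$ are forms. Impose
$$S+R^-(\min A)\ge0,\qquad -S+R^+(\max A)\ge0, \tag{6}$$
and, for any two consecutive elements $s<s'$ of $A$,
$$\bigl(-S+R^+(s)\ge0\bigr)\ \vee\ \bigl(S+R^-(s')\ge0\bigr). \tag{7}$$
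There are $O(M2^b+\ell)$ conditions in all, which gives the stated size.

First suppose that the sum system has a solution. Put $v_g(i)=4^i$, $c_g(\kappa)=4^t\kappa$ and $z_y=4^ty$, and set unused unknowns to zero. Then (4)–(7) hold, so the instance has a solution.

Next suppose that the instance has a solution, and take a solution of the relaxed conditions. We have $v_g(i)\ge2^i$ for all $g$ and $i$. This holds for $i=0$, and the relaxation of (4) gives the induction step
$$v_g(i+1)>4\cdot2^i-2\ge2^{i+1}.$$
In particular, $u=c_1(1)$ is at least $2^t$.

Each equation in (5) holds up to an error smaller than 3. For positive $\kappa$ we obtain $|c_g(\kappa)-\kappa u|\le6\kappa-3$ by induction, because
$$(6\kappa'-3)+(6\kappa''-3)+3=6\kappa-3 .$$
The last equation of (5) then gives $|c_g(\kappa)-\kappa u|\le6|\kappa|$ for all $\kappa\in K$. Therefore $|R^\pm(s)\mp su|\le6s<6\cdot2^b$.

Put $\xi=(6\cdot2^b+k+1)/u$. By (3), $\xi<1/(k+1)$. The relaxation of $S+R^-(s)\ge0$ implies $S/u>s-\xi$. The relaxation of $-S+R^+(s)\ge0$ implies $S/u<s+\xi$.

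By (6), there is a least $s\in A$ with $S/u<s+\xi$. If $s=\min A$, then (6) gives $S/u>s-\xi$. Otherwise (7), applied to $s$ and its predecessor, gives the same inequality. Hence $|S/u-s|<\xi$.

In particular, each $z_y/u$ is within $\xi$ of a unique integer $\hat y$. For any constraint, with $s\in A$ as above,
$$\Bigl|\sum_{y\in I}\hat y-s\Bigr|<(k+1)\xi<1 .$$
So $\sum_{y\in I}\hat y=s$, and the integers $\hat y$ solve the sum system. □

(Proof of Theorem 1) By SETH, choose $k\ge3$ such that $k$-SAT cannot be solved in time $O(2^{(1-\varepsilon/2)N})$. Put $\eta=\varepsilon/30$ and take $G$ from Lemma 1. In each part we apply Lemmas 1 and 3 to a formula with $N$ variables, where $N$ is large. This produces at most $2^{\eta N}$ instances in time $2^{\eta N+o(N)}$.

For (a) and (b), put $\gamma=\sqrt{\eta/(10\sigma G)}$ and take an integer $b$ with
$$(3/\eta)\log N\le b\le\gamma\sqrt N .$$
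Let $q=2$, $r=b$ and $\ell=\lceil(p+6b)/(\sigma-1)\rceil$, so that (2) holds. Since
$$p\ge N/(Gb)\ge10\sigma b/\eta,$$
we have $6b\le\eta p$ and $\ell\ge4b$. Thus (A) holds. Moreover,
$$d\le(1+\eta+o(1))\,Gp\le(1+4\eta)N/b,\qquad n\le2^bN^3\le2^{(1+\eta)b}.$$
It follows that
$$d\log n\le(1+9\eta)N. \tag{8}$$

For (a), take $b=\lfloor\gamma\sqrt N\rfloor$ and $\delta=\eta\gamma^2/4$. Then $L\le d\le2\sqrt N/\gamma$, so $\delta L^2\le\eta N$. Also $\mathrm{poly}(n)=2^{o(N)}$. By (8), an algorithm as in (a) would decide the formula in time
$$2^{2\eta N+(1-\varepsilon)(1+9\eta)N+o(N)}=O(2^{(1-\varepsilon/2)N}), \tag{9}$$
contrary to the choice of $k$.

For (b), take $b=\lceil(3/\eta)\log N\rceil$. Then $n\le2N^{3/\eta+3}$ and $L\ge N/(\sigma b)\ge\sqrt N$. So $n\le L^C$ with $C=6/\eta+7$. By (8), an algorithm as in (b) would again give the time bound (9).

For (c), let $q$ be the largest power of two with $3Gq\le\eta(\sigma-1)$. Since $G$ does not depend on $\sigma$, we can choose $\sigma_0$ so that $q\ge2$ and $\log q\ge(1-\eta)\log\sigma$ whenever $\sigma\ge\sigma_0$. Let $\ell$ be the least positive integer with
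$$(1-\eta)(\sigma-1)\,G(G-k)\,\ell^2\log q\ge(1+\eta)N .$$
Put $r=(G-k)\ell$ and $b=r\log q$. Then $b$ is of order $\sqrt N$, so Lemma 1 applies and $n=2^{O(\sqrt N)}$. We have $p\le(1-\eta)(\sigma-1)\ell$ and $3qr\le\eta(\sigma-1)\ell$, which gives (2). Condition (B) holds by the choices of $q$ and $r$. Finally, $G-k\ge(1-\eta)G$ gives
$$dL\log\sigma=(1+o(1))(\sigma-1)G^2\ell^2\log\sigma\le\frac{1+\eta+o(1)}{(1-\eta)^3}\,N\le(1+9\eta)N .$$
So an algorithm as in (c) would also give the time bound (9). □

(Proof of Theorem 2) Let $\lambda$ be as in ETH. Use the construction for Theorem 1(a) with $k=3$ and $\eta=\min(\lambda/4,1/30)$, and again put $\delta=\eta\gamma^2/4$. Then $\delta L^2\le\eta N$, and (8) gives $\delta L\log n\le\eta N$. An algorithm as in the theorem would solve 3SAT in time $2^{3\eta N+o(N)}=O(2^{\lambda N})$. □

We turn to the upper bound. Its second term comes from the arrangement method of [2], with repeated windows and redundant coordinates removed. For the first term we enumerate matrices of letter counts. Bounding the number of optimal choices by counting integer points is familiar from parametric sequence analysis [7, 15].

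**Theorem 3.** Problem 1 can be solved in time $\min(m+1,\sigma^L)^{d}\,\mathrm{poly}(n)$.

(Proof) We give two algorithms and run the one with the smaller bound.

A *selection* of size $h$ is a list $(W_1,\ldots,W_h)$ in which $W_i$ is a window of $P^i$. Its *count matrix* has entries $Q[j,a]=|\{i\mid W_i[j]=a\}|$. For every PSSM,
$$\sum_{i=1}^h f(W_i)=\sum_{j,a}Q[j,a]\,f_j(a). \tag{10}$$
For each $j$, the entries $Q[j,a]$ sum to $h$. So there are at most $(h+1)^d$ count matrices.

For $h=0,\ldots,m$ we compute all count matrices of selections of size $h$, and keep one selection for each. To pass from $h$ to $h+1$, extend every kept selection by every window of $P^{h+1}$, and remove duplicate matrices by sorting. For each kept selection of size $m$, solve the linear program
$$f(W_i)\ge\Theta\ \ (1\le i\le m),\qquad f(W)\le\Theta-1\ \ \text{for all windows $W$ of strings in } NEG .$$
This takes time $(m+1)^d\,\mathrm{poly}(n)$ in all, and any feasible point solves Problem 1.

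Conversely, let $(f,\Theta)$ be a solution, scaled so that all negative windows have score at most $\Theta-1$. Let $W_i^*$ be a window of $P^i$ with the highest score. Some kept selection $(W_1,\ldots,W_m)$ has the same count matrix as $(W_1^*,\ldots,W_m^*)$. By (10), their total scores are equal. Since $f(W_i)\le f(W_i^*)$ for every $i$, we obtain $f(W_i)=f(W_i^*)\ge\Theta$ for every $i$. So the program for this selection is feasible.

For the second algorithm, normalize $f_j(0)=0$ for all $j$, so that $(f,\Theta)\in\mathbb R^{d+1}$. The $J\le\min(n,\sigma^L)$ distinct windows define hyperplanes $f(W)=\Theta$ through the origin. These form at most
$$2\sum_{i=0}^d\binom{J-1}{i}\le2J^d$$
open cells [4]. Lowering $\Theta$ slightly moves any pair $(f,\Theta)$ into an open cell without changing the accepted windows. We list the sign patterns of the open cells by inserting the hyperplanes one at a time, testing both sides by linear programming. We then check each pattern against the examples. The time is $\sigma^{Ld}\,\mathrm{poly}(n)$. □

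The hard instances have $m+1\le n$. Thus, under SETH, Theorem 1(a) also excludes time $(m+1)^{(1-\varepsilon)d}\,\mathrm{poly}(n)$. The next corollary shows that the quadratic exponent in Theorem 2 comes from insisting on every positive example.

**Corollary 1.** Fix $\sigma$ and let $0<\rho\le1/2$. Given an instance that has a solution, a randomized algorithm finds, with probability at least $2/3$, a PSSM and a threshold that recognize no negative example and at least $(1-\rho)m$ positive examples. Its running time is $2^{O(L\log(L/\rho))}\,\mathrm{poly}(n)$.

(Proof) Draw $s=\lceil(dL\ln\sigma+2)/\rho\rceil$ positive examples independently and uniformly. Apply Theorem 3 to these examples and all of $NEG$. Since $s=O(L^2/\rho)$, the running time is as stated.

By the cell count above, at most $2\sigma^{Ld}$ subsets of $\Sigma^L$ occur as sets of accepted strings. A set that misses more than $\rho m$ positive examples recognizes the whole sample with probability at most $e^{-\rho s}$. So the failure probability is at most $2\sigma^{Ld}e^{-\rho s}\le2e^{-2}<1/3$. □

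## 3 Deriving a PSSM of Length Two

In this section the alphabet is part of the input, and we assume that every letter occurs in some example. For $L=1$ the problem is easy, since it suffices to try accepting all letters that occur in no negative example. We consider $L=2$.

**Proposition 1.** For $L=2$, Problem 1 can be solved in time $\sigma!\,\mathrm{poly}(n)$.

(Proof) Try every ordering of $\Sigma$. Let $f_1(a)\in\{1,\ldots,\sigma\}$ be the rank of $a$. Let $-f_2(a')$ be the largest rank of a letter $a$ such that $aa'$ is a negative window, or zero if there is none. With $\Theta=1$, all negative windows are rejected.

Suppose that $(f^*,\Theta^*)$ is a solution and that $f_1^*$ is nondecreasing along the ordering. If this solution accepts $aa'$, then $f_1^*(a)>f_1^*(a'')$ for every negative window $a''a'$. So $(f,1)$ also accepts $aa'$, and it is a solution as well. □

The lower bound stores information in the rank of a letter. Kim and Gonçalves [11] used orderings in a similar way to prove an ETH lower bound for permutation constraint problems.

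**Theorem 4.** Problem 1 is NP-hard for $L=2$ when $\Sigma$ is part of the input. Under SETH, this case cannot be solved in time $\sigma^{(1-\varepsilon)\sigma}\,\mathrm{poly}(n)$ for any $\varepsilon>0$.

(Proof) Fix $k\ge3$ and take a $k$-CNF formula with $N$ variables and no empty clause, where $N$ is large. Put $b=\lfloor\log(N/\log^2N)\rfloor$, $D=2^b$ and $p=\lceil N/b\rceil$. Split the variables into $p$ blocks of size $b$, padding the last one. Identify the assignments to a block with $0,\ldots,D-1$. The alphabet is
$$\Sigma=\{y_1,\ldots,y_p,\ t_1,\ldots,t_{D-1},\ \#\}.$$

The set $NEG$ consists of $aa$, $a\#$ and $\#a$ for all $a\in\Sigma$. The set $POS$ contains $t_{j+1}t_j$ for $1\le j\le D-2$.

The *tests* for block $i$ and value $v$ are the string $y_it_{v+1}$ if $v<D-1$, and the string $t_vy_i$ if $v>0$. For each clause, consider every assignment of values to the blocks it meets that falsifies it. Join all tests for these blocks and values into one string, separated by $\#$, and put this string in $POS$. Each clause gives at most $D^k$ strings, so the construction takes polynomial time.

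First suppose that the block values $v_1,\ldots,v_p$ satisfy the formula. Put $f_1(y_i)=2v_i$ and $f_1(t_j)=2j-1$, and let $f_2=-f_1$ on these letters. Put $f_1(\#)=f_2(\#)=-2D$ and $\Theta=1$. All negative examples are rejected, and each $t_{j+1}t_j$ is accepted. If $v_i\ne v$, one of the tests for block $i$ and value $v$ is accepted. Every falsifying assignment differs from $v_1,\ldots,v_p$ in one of its blocks, so all positive examples are recognized.

Next let $(f,\Theta)$ be a solution. Since $a'a'$ is rejected, the acceptance of $aa'$ implies $f_1(a)>f_1(a')$. In particular, $f_1(t_1)<\cdots<f_1(t_{D-1})$. Define
$$v_i=|\{j\mid f_1(t_j)<f_1(y_i)\}| .$$
If $y_it_{v+1}$ is accepted then $v_i>v$, and if $t_vy_i$ is accepted then $v_i<v$. So no test for block $i$ and value $v_i$ is accepted. Windows containing $\#$ are rejected too. If $v_1,\ldots,v_p$ falsified a clause, the corresponding positive example would have no accepted window. Hence the formula is satisfiable.

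The case $k=3$ proves NP-hardness. Moreover, $\sigma=p+D=(1+o(1))N/\log N$, so $\sigma\log\sigma\le(1+o(1))N$. An algorithm with the stated running time would therefore solve $k$-SAT in time $2^{(1-\varepsilon+o(1))N}$ for every $k$, contradicting SETH. □

## 4 Concluding Remarks

Over every fixed alphabet, the exponent $(\sigma-1)L$ in Theorem 3 is asymptotically optimal under SETH, and the quadratic exponent in $2^{O(L^2)}\,\mathrm{poly}(n)$ is optimal under ETH. For $L=2$ and unbounded alphabets, the exponent $\sigma\log\sigma$ is asymptotically optimal under SETH. Faster algorithms of the kind requested in [2] do exist when the positive examples are few, or when a small fraction of them may be missed.

We have not determined the coefficient of $L^2$ for small alphabets. For DNA, Theorem 3 gives time $2^{6L^2}\,\mathrm{poly}(n)$, while Theorem 2 excludes only some positive coefficient. In Lemma 3, precision close to $\sigma^{-L}$ needs constants at almost every position, and these take a negligible share of the scores only when $\sigma$ is large. It would be interesting to know whether Theorem 1(c) holds for every $\sigma\ge2$, and whether the factor $\log L$ in Corollary 1 is necessary.
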